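# Renumbering Affine or Analytic Nonexpansive Mappings in the Cyclic Scheme for Split Variational Inclusion: Bounds That Depend Only on the Codimension

Claude

*Autonomous unpublished manuscript*

The cyclic viscosity scheme for a split variational inclusion and finitely many nonexpansive mappings converges under a hypothesis, Condition C, that depends on how the mappings are numbered. We ask how rare the suitable numberings can be, and how far they can lie from a given one. Suppose that the mappings are affine or real analytic, that their common fixed-point set is nonempty and has finite codimension $d$, and that at least one numbering is suitable. We prove that every numbering becomes suitable after at most $\beta(d)=4d\binom{2d}{d}$ mappings are moved, and that a uniformly random numbering is suitable with probability at least $4^{-\beta(d)}$. Neither bound involves the number of mappings. The exponential and doubly exponential dependence on $d$ cannot be avoided, and no such bounds hold for general nonexpansive mappings of the plane. The proof rests on a rearrangement theorem for products of invertible elements of an algebra.

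## 1. Introduction

Throughout, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $E=\{1,\dots,M\}$, and $T_i:\mathcal H_1\to\mathcal H_1$ $(i\in E)$ are nonexpansive mappings. The fixed-point problem asks for a point of $\bigcap_i\operatorname{Fix}(T_i)$. Bauschke [1] solved it by applying the mappings cyclically in Halpern's iteration [2]. Moudafi [3] replaced the anchor of Halpern's iteration by a contraction.

Let $G_1$ and $G_2$ be maximal monotone operators on $\mathcal H_1$ and $\mathcal H_2$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split variational inclusion problem, studied by Byrne et al. [4], has the solution set
$$\Xi=\{x\in\mathcal H_1: 0\in G_1(x),\ 0\in G_2(Ax)\}.$$
Kazmi and Rizvi [5] combined it with the fixed-point problem of one mapping. Dilshad, Aljohani, and Akram [6] gave a cyclic viscosity scheme for finding a point of
$$\Gamma=\Xi\cap\bigcap_{i\in E}\operatorname{Fix}(T_i).$$
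Like Bauschke, they need a hypothesis on compositions, which they call Condition C. If the mappings are applied in the order $\sigma=(\sigma_1,\dots,\sigma_M)$, it requires
$$\operatorname{Fix}(T_{\sigma_M}\cdots T_{\sigma_1})=\bigcap_{i\in E}\operatorname{Fix}(T_i),\tag{1}$$
together with the same equality for the cyclic shifts of $\sigma$. Suzuki [7] showed that the shifted equalities follow from (1).

The set $\Gamma$ does not depend on the numbering, but (1) does. Every numbering works for averaged mappings with a common fixed point [8]. For reflectors, Alwadani, Bauschke, and Wang [9] showed that the order affects the fixed-point set. Shao [10] met this obstruction for hyperplane reflections and removed it by appending redundant equations. For transpositions, Tsujie and Uchiumi [11] characterized the graphs whose edges can be ordered so that the product is a full cycle, which is (1) for the associated permutation matrices. These results concern special mappings. We consider the following question.

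*If one of the $M!$ numberings satisfies Condition C, how many must do so, and how many mappings must be moved to repair a given numbering?*

One might expect both answers to deteriorate as $M$ grows, and for general nonexpansive mappings they do, already in the plane. Theorem 15 shows that they do not for affine or real analytic mappings whose common fixed-point set has a fixed finite codimension $d$. Together with Theorem 16, it shows that in this class the worst number of moves is $2^{\Theta(d)}$ and the least positive proportion of suitable numberings is $2^{-2^{\Theta(d)}}$. We know of no earlier bounds independent of $M$, even for arbitrary orthogonal matrices.

The main tool is Theorem 14. It resembles the "escape from subvarieties" principle of [12], except that every factor must be used exactly once. Several ingredients come from earlier work:

- Lemma 8 is a linear form of an argument used for branching programs in [13, 14].
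- The shuffle in Lemma 13 is the one-shelf shuffle of [15].
- The lower bound uses the standard extremal example for the covering theorem of [16].

## 2. Prelude and Auxiliary Results

**Definition 1.** A *numbering* is an ordering $\sigma=(\sigma_1,\dots,\sigma_M)$ of $E$, extended periodically by $\sigma_{j+M}=\sigma_j$. The *distance* between two numberings is the least number of indices whose deletion makes them equal. It is the least number of mappings that must be taken out and reinserted to pass from one to the other.

A *cycle* for $\sigma$ is an $M$-periodic sequence $(y_j)$ with $y_j=T_{\sigma_j}y_{j-1}$. For $K\subset\mathcal H_1$, we say that $\sigma$ satisfies *Condition* $\mathrm C(K)$ if every cycle contained in $K$ is constant.

**Remark 2.** The fixed points of the cyclic compositions are exactly the terms of cycles, and the constant cycles are the common fixed points. Hence $\mathrm C(\mathcal H_1)$ is Condition C. Also, $\mathrm C(K)$ implies $\mathrm C(K')$ when $K'\subset K$. If $p$ is a common fixed point, then along any cycle $\|y_j-p\|$ is nonincreasing and periodic, hence constant.

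We write compositions in the order in which the scheme applies them. The reverse order is displayed in [6]. Reversing all numberings changes neither distances nor proportions.

**Definition 3.** A nonexpansive mapping $T$ is *flat* at $p\in\operatorname{Fix}(T)$ if the closed set
$$D(T)=\{x:\|Tx-p\|=\|x-p\|\}$$
is an affine subspace on which $T$ is affine.

**Proposition 4.** *A nonexpansive mapping $T:\mathcal H_1\to\mathcal H_1$ is flat at each of its fixed points in either of the following cases:*

*(i) $T$ is real analytic (in particular, if it is affine);*

*(ii) $T$ is averaged and $\operatorname{Fix}(T)$ is an affine subspace.*

*Proof.* Translate so that $p=0$.

(i) If $\|Tx-Ty\|=\|x-y\|$, then $T$ is affine on the segment $[x,y]$ by strict convexity of the norm. By analyticity, it is affine on the whole line through $x$ and $y$. Taking $y=0$ shows that $T$ agrees on $D(T)$ with its derivative $L$ at $0$.

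Since $\|L\|\le1$, the vectors whose norm is preserved by $L$ form the subspace $\ker(I-L^*L)$. For $x,y\in D(T)$ we therefore have $\|Tx-Ty\|=\|L(x-y)\|=\|x-y\|$. So $T=L$ on the line through $x$ and $y$, and this line lies in $D(T)$.

(ii) An averaged mapping satisfies $\|Tx\|^2\le\|x\|^2-c\|Tx-x\|^2$ for some $c>0$. Thus $D(T)=\operatorname{Fix}(T)$. ∎

**Lemma 5** (see [17]). *If $T:\mathcal H_1\to\mathcal H_1$ is nonexpansive, $x_k\to x$ weakly, and $\|x_k-Tx_k\|\to0$, then $Tx=x$.*

**Lemma 6** (see [18]). *Let $a_k,c_k\ge0$, $\xi_k\in[0,1]$, and $\eta_k\in\mathbb R$ satisfy*
$$a_{k+1}\le(1-\xi_k)a_k+\xi_k\eta_k+c_k.$$
*If $\sum\xi_k=\infty$, $\limsup\eta_k\le0$, and $\sum c_k<\infty$, then $a_k\to0$.*

Fix $\lambda,\mu>0$ with $\mu\|A\|^2<1$. Write $J_\lambda^G=(I+\lambda G)^{-1}$ and
$$S=J_\lambda^{G_1}\bigl(I+\mu A^*(J_\lambda^{G_2}-I)A\bigr).$$
The following properties of $S$ are standard.

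**Lemma 7.** *The mapping $S$ is nonexpansive. If $p\in\Xi$, then $\operatorname{Fix}(S)=\Xi$ and*
$$\|Sx-p\|^2\le\|x-p\|^2-\tfrac12\|Sx-x\|^2.\tag{2}$$

*Proof.* The mapping $B=I-J_\lambda^{G_2}$ is firmly nonexpansive. Since $\mu\|A\|^2<1$, so are $\mu A^*BA$ and $I-\mu A^*BA$. Hence $S$ is nonexpansive.

Put $z=x-\mu A^*BAx$. Firm nonexpansiveness of $B$ and $J_\lambda^{G_1}$ gives
$$\|Sx-p\|^2\le\|x-p\|^2-\mu\|BAx\|^2-\|Sx-z\|^2.$$
As $\|x-z\|^2\le\mu\|BAx\|^2$, this yields (2). If $Sx=x$, it also yields $BAx=0$, so $J_\lambda^{G_1}x=x$ and $x\in\Xi$. The inclusion $\Xi\subset\operatorname{Fix}(S)$ is clear. ∎

**Lemma 8** (compare [13, 14]). *Let $\Psi_t^0,\Psi_t^1$ $(1\le t\le m)$ be invertible linear maps of a vector space, and let $z\neq0$. For $\varepsilon\in\{0,1\}^m$ put $z(\varepsilon)=\Psi_m^{\varepsilon_m}\cdots\Psi_1^{\varepsilon_1}z$, and let $U$ be the span of these vectors. There is a set $Y$ of at most $\dim U-1$ positions such that, however the bits outside $Y$ are fixed, the vectors $z(\varepsilon)$ obtained by varying the bits in $Y$ span $U$.*

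*Proof.* Let $U_0=\operatorname{span}\{z\}$ and $U_t=\Psi_t^0U_{t-1}+\Psi_t^1U_{t-1}$, so that $U_m=U$. The dimensions of the $U_t$ are nondecreasing. Let $Y$ be the set of positions at which they increase. For $t\notin Y$ we have $U_t=\Psi_t^0U_{t-1}=\Psi_t^1U_{t-1}$. By induction on $t$, the partial products with the prescribed bits outside $Y$ span $U_t$. ∎

## 3. Renumbered Iterative Scheme and Its Convergence

We first identify the numberings for which the scheme converges. We then express this property by a determinant and prove the rearrangement theorem.

**Iterative Scheme 9.** Choose a numbering $\sigma$, a contraction $f:\mathcal H_1\to\mathcal H_1$ with constant $\kappa<1$, and $u_0\in\mathcal H_1$. Take $\{\alpha_k\}\subset(0,1)$ with
$$\alpha_k\to0,\qquad\sum\alpha_k=\infty,\qquad\sum|\alpha_{k+M}-\alpha_k|<\infty.\tag{3}$$
For $k\ge0$, compute
$$v_k=Su_k,\qquad u_{k+1}=\alpha_kf(u_k)+(1-\alpha_k)T_{\sigma_{k+1}}v_k.$$

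This is the scheme of [6] with the parameter conditions of [1], which admit all the sequences allowed in [6]. When $\Gamma\ne\emptyset$, we call $\sigma$ *convergent* if, for all such $f$, $u_0$, and $\{\alpha_k\}$, both $\{u_k\}$ and $\{v_k\}$ converge strongly to the unique point $\bar v=P_\Gamma f(\bar v)$.

The sufficiency part of the next proposition follows the method of [1, 6]. We include it because the argument in [6] uses $\|u_{k+1}-u_k\|\to0$ after establishing only $\|u_{k+M}-u_k\|\to0$.

**Proposition 10.** *If $\Gamma\neq\emptyset$, a numbering is convergent if and only if it satisfies $\mathrm C(\Xi)$.*

*Proof.* Assume $\mathrm C(\Xi)$ and put $\xi_k=(1-\kappa)\alpha_k$. The inequality
$$\|u_{k+1}-\bar v\|\le(1-\xi_k)\|u_k-\bar v\|+\alpha_k\|f(\bar v)-\bar v\|$$
shows that $\{u_k\}$ is bounded. Hence, for some constant $c$,
$$\|u_{k+M+1}-u_{k+1}\|\le(1-\xi_{k+M})\|u_{k+M}-u_k\|+c|\alpha_{k+M}-\alpha_k|,$$
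and Lemma 6 gives $\|u_{k+M}-u_k\|\to0$.

Let $\Phi_k=T_{\sigma_{k+M}}S\cdots T_{\sigma_{k+1}}S$, which depends only on $k$ modulo $M$. Since $\alpha_k\to0$, we have $\|u_{k+M}-\Phi_ku_k\|\to0$. By Lemma 5, every weak cluster point $x$ of $\{u_k\}$ is fixed by some $\Phi_k$. The distance to $\bar v$ is constant along the resulting closed orbit, so by (2) each occurrence of $S$ fixes its argument. Thus $x$ is a term of a cycle in $\Xi$, and therefore $x\in\Gamma$.

It follows that $\limsup\langle f(\bar v)-\bar v,u_k-\bar v\rangle\le0$. Moreover,
$$\|u_{k+1}-\bar v\|^2\le(1-\xi_k)\|u_k-\bar v\|^2+2\alpha_k\langle f(\bar v)-\bar v,u_{k+1}-\bar v\rangle.$$
Lemma 6 gives $u_k\to\bar v$, and then $v_k=Su_k\to\bar v$.

Conversely, let $(y_j)$ be a nonconstant cycle in $\Xi$. Take $f\equiv y_0$. Put $\alpha_k=1/(k+2)$ if $M$ divides $k+1$, and $\alpha_k=2^{-k-1}$ otherwise. Then (3) holds, and
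$$\|u_{k+1}-y_{k+1}\|\le(1-\alpha_k)\|u_k-y_k\|+\alpha_k\|y_0-y_{k+1}\|.$$
The last terms are summable. So $\|u_k-y_k\|\to0$, and $\{u_k\}$ diverges. ∎

**Lemma 11.** *Let $K$ be a closed affine subspace, and let every $T_i$ be flat at a common fixed point $p\in K$. Then $F=K\cap\bigcap_i\operatorname{Fix}(T_i)$ is a closed affine subspace. If $F$ has finite codimension $d\ge1$ in $K$, there are invertible real $d\times d$ matrices $L_i$ such that, for every $\sigma$,*
$$\sigma\text{ satisfies }\mathrm C(K)\iff\det(I-L_{\sigma_M}\cdots L_{\sigma_1})\ne0.\tag{4}$$

*Proof.* Translate so that $p=0$. Each $T_i$ is a linear isometry on the subspace $D_i=D(T_i)$, which contains $\operatorname{Fix}(T_i)$. Hence $F$ is a closed linear subspace. Put
$$W=K\cap F^\perp,\qquad W_i=\{x\in W\cap D_i:T_ix\in K\}.$$
On $D_i$, the mapping $T_i$ preserves inner products and fixes $F$ pointwise. So $P_FT_ix=P_Fx$ for $x\in D_i$, and $T_iW_i\subset W$.

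Extend $T_i|_{W_i}$ to an orthogonal map $O_i$ of the $d$-dimensional space $W$, and set
$$L_i=\tfrac12O_i(I+P_{W_i}).$$
Then $L_i$ is invertible and nonexpansive. It preserves the norm exactly on $W_i$, where it agrees with $T_i$.

By Remark 2, a cycle in $K$ has $y_{j-1}\in D_{\sigma_j}$ for all $j$. Its component in $F$ is therefore constant, and subtracting this component leaves a cycle in $W$. The only constant cycle in $W$ is zero. Thus $\mathrm C(K)$ fails exactly when there is a nonzero cycle in $W$.

A cycle in $W$, whether for the $T_i$ or for the $L_i$, has constant norm and hence satisfies $y_{j-1}\in W_{\sigma_j}$. The two families therefore have the same cycles in $W$, which proves (4). ∎

We now turn to the algebraic part. Let $g_i$ $(i\in E)$ be invertible elements of a nonzero unital associative algebra over a field. For an ordering $w=(i_1,\dots,i_m)$ of a subset of $E$, write $g_w=g_{i_1}\cdots g_{i_m}$. The restriction of $w$ to a set $Z$ is denoted by $w|Z$, and juxtaposition of orderings means concatenation. For $X\subset E$, put
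$$V(X)=\operatorname{span}\{g_w:w\text{ is an ordering of }X\},\qquad r=\dim V(E),$$
where $V(\emptyset)$ is spanned by $1$. If $w$ orders a set $Y$ disjoint from $X$, then
$$V(X)g_w\subset V(X\cup Y),\qquad g_wV(X)\subset V(X\cup Y).\tag{5}$$
By invertibility, $\dim V(X)$ is nondecreasing in $X$. Both inclusions in (5) are equalities when $\dim V(X\cup Y)=\dim V(X)$.

**Lemma 12.** *Let $r\ge2$.*

*(i) If $s=\dim V(X)<r$, there is $Y\subset E\setminus X$ with $|Y|\le\max\{2,s\}$ and $\dim V(X\cup Y)>s$.*

*(ii) There is $R\subset E$ with $|R|\le r^2/2$ such that $V(R)g_w=V(E)$ for every ordering $w$ of $E\setminus R$.*

*Proof.* (i) Choose $Y\subset E\setminus X$ minimal under inclusion with $\dim V(X\cup Y)>s$. We may assume $|Y|\ge3$. Write $V=V(X)$. For distinct $a,b\in Y$, minimality and (5) give
$$g_aV=Vg_a,\qquad Vg_ag_b=Vg_bg_a.$$
The first identity lets us move $V$ through a product, and the second then lets us exchange adjacent factors. So $Vg_{w'}$ is the same $s$-dimensional space for all orderings $w'$ of $Y$. Choose an ordering $w$ of $X\cup Y$ such that $g_w$ lies outside this space, and define
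$$h(Z)=g_{w|(X\cup Z)}\,(g_{w|Z})^{-1},\qquad Z\subset Y.$$
Then $h(Y)\notin V$. For $Z\subsetneq Y$, minimality and (5) give $h(Z)\in V$. The vectors $h(Z)$ therefore span a space of dimension at most $s+1$.

We can compute $h(Z)$ by starting from $1$ and reading $w$ from right to left. A letter $i\in X$ acts by $x\mapsto g_ix$. A letter $i\in Y$ acts by $x\mapsto g_ixg_i^{-1}$ if $i\in Z$, and as the identity otherwise. All these maps are linear and invertible. By Lemma 8, there is $Y'\subset Y$ with $|Y'|\le s$ such that $h(Y)$ lies in the span of the $h(Z)$ with $Z\subset Y'$. Since $h(Y)\notin V$, we must have $Y'=Y$.

(ii) Start from the empty set and apply (i) until the dimension is $r$. The resulting set satisfies
$$|R|\le\sum_{s=1}^{r-1}\max\{2,s\}=1+\frac{r(r-1)}2\le\frac{r^2}2.$$
The asserted equality follows from (5). ∎

For an ordering $w$ of $X$ and a set $Z\subset X$, define the *shuffle* $w^Z$ to be the reverse of $w|Z$, followed by $w|(X\setminus Z)$. In particular, $w^\emptyset=w$.

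**Lemma 13.** *Let $w$ be an ordering of $X\subset E$.*

*(i) Let $\psi$ be a linear functional with $\psi(g_{w^Z})\ne0$ for some $Z$. Then there is $Y\subset X$ with $|Y|\le r-1$ such that every subset of $X$ can be changed inside $Y$ into a set $Z$ with $\psi(g_{w^Z})\neq0$. In particular, a uniformly random $Z$ has this property with probability at least $2^{-(r-1)}$.*

*(ii) Shuffle $w$ successively by $Z_1,\dots,Z_\ell$, and give each $i\in X$ the code $c(i)=(\mathbf 1_{Z_t}(i))_{t\le\ell}$. There is a linear order on $\{0,1\}^\ell$, depending only on $\ell$, for which the codes are nondecreasing along the final ordering.*

*Proof.* (i) To compute $g_{w^Z}$, start from $1$ and read $w$ from left to right. Multiply by $g_i$ on the left if $i\in Z$, and on the right otherwise. All the results lie in $V(X)$, whose dimension is at most $r$. Apply Lemma 8.

(ii) Use induction on $\ell$. List first the codes ending in $1$, with their initial parts in the reverse of the previous order. Then list the codes ending in $0$, with their initial parts in the previous order. ∎

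**Theorem 14.** *Let $g_1,\dots,g_M$ be invertible elements of an algebra as above, and let $r$ be the dimension of the span of their $M!$ permuted products. Put*
$$b(r)=(r-1)\lceil2\log_2r\rceil.$$
*Let $\phi$ be a linear functional, and call $\sigma$ good if $\phi(g_\sigma)\ne0$. If a good numbering exists, then*

*(i) every numbering is within distance $b(r)$ of a good one;*

*(ii) the proportion of good numberings is at least $4^{-b(r)}$.*

*Proof.* If $r=1$, the products are nonzero multiples of one another, so all numberings are good. Let $r\ge2$ and $q=\lceil2\log_2r\rceil$. Take $R$ from Lemma 12 and put $m=|R|\le2^{q-1}$.

For every ordering $w$ of $E\setminus R$, we have $V(R)g_w=V(E)$. Hence there is an ordering $\rho$ of $R$ such that $\rho w$ is good. When shuffling orderings of $R$, we apply Lemma 13 with $\psi(x)=\phi(xg_w)$.

(i) Given $\sigma$, write $\sigma^R=\rho_0w$, where $\rho_0$ orders $R$. Choose $\rho$ with $\rho w$ good. We shall sort $\rho$ towards $\rho_0$ while keeping it good.

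Assign to the elements of $R$ distinct codes in $\{0,1\}^{q-1}$ that increase along $\rho_0$. These codes prescribe $q-1$ shuffles. Apply them to $\rho$ in turn, each time changing the prescribed set in at most $r-1$ elements so that the result, followed by $w$, is good. Lemma 13(i) allows this, because the empty shuffle of the current ordering is good.

Let $\rho'$ be the final ordering, and let $Y\subset R$ consist of the elements whose codes were changed. Then $|Y|\le(q-1)(r-1)$. By Lemma 13(ii), $\rho'$ and $\rho_0$ agree on $R\setminus Y$.

Consequently, the reverse of $\rho'$ and $\sigma|(E\setminus Y)$ agree on their common elements. They therefore have a common extension to a numbering $\sigma'$, and $(\sigma')^R=\rho'w$ is good. Apply Lemma 13(i) to $\sigma'$ and $\phi$, starting from the empty set. We obtain $Z$ with $|Z|\le r-1$ such that $(\sigma')^Z$ is good. This numbering agrees with $\sigma$ outside $Y\cup Z$, and $|Y\cup Z|\le q(r-1)=b(r)$.

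(ii) First fix $w$, and choose $\rho$ with $\rho w$ good. Apply $\ell=2q-2$ independent uniformly random shuffles to $\rho$, and call the result $\rho'$. By Lemma 13(i), $\rho'w$ is good with probability at least $2^{-\ell(r-1)}$.

By Lemma 13(ii), a specified ordering of $R$ can result only from codes that are nondecreasing along it. Since $2^\ell\ge m^2$, its probability is at most
$$\binom{2^\ell+m-1}{m}2^{-\ell m}=\frac1{m!}\prod_{j=0}^{m-1}\Bigl(1+\frac j{2^\ell}\Bigr)\le\frac{e^{1/2}}{m!}<\frac2{m!}.$$
So, for every $w$, the proportion of orderings $\rho'$ of $R$ with $\rho'w$ good is at least
$$\gamma=2^{-\ell(r-1)-1}.$$

Now let $\tau$ be a uniformly random numbering. Its restrictions to $R$ and $E\setminus R$ are independent and uniform, so $\tau^R$ is good with probability at least $\gamma$. Let $Z$ be an independent uniformly random subset of $E$. Whenever $\tau^R$ is good, Lemma 13(i) shows that $\tau^Z$ is good with conditional probability at least $2^{-(r-1)}$.

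The distribution of $\tau^Z$ is invariant under relabelling $E$, so it is uniform. The proportion of good numberings is therefore at least
$$\gamma\,2^{-(r-1)}=2^{-(2q-1)(r-1)-1}\ge2^{-2q(r-1)}=4^{-b(r)}.\qquad∎$$

We can now prove the main result. The choice $K=\mathcal H_1$ gives the statement for Condition C.

**Theorem 15.** *Let $K\subset\mathcal H_1$ be a closed affine subspace, and let $T_1,\dots,T_M$ be nonexpansive and flat at a common fixed point $p\in K$. Suppose that $K\cap\bigcap_i\operatorname{Fix}(T_i)$ has finite codimension $d$ in $K$, and put*
$$\beta(d)=4d\binom{2d}{d}.$$
*If some numbering satisfies $\mathrm C(K)$, then*

*(i) every numbering can be made to satisfy $\mathrm C(K)$ by moving at most $\beta(d)$ mappings;*

*(ii) at least $4^{-\beta(d)}M!$ numberings satisfy $\mathrm C(K)$.*

*If $\Gamma\ne\emptyset$ and $\Xi\subset K$, then for each of these numberings Iterative Scheme 9 converges strongly to $\bar v=P_\Gamma f(\bar v)$.*

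*Proof.* If $d=0$, every numbering satisfies $\mathrm C(K)$. Otherwise, take the matrices of Lemma 11 and set
$$g_i=\bigoplus_{t=0}^d\Lambda^t(L_i^{\mathsf T})\in\bigoplus_{t=0}^d\operatorname{End}(\Lambda^t\mathbb R^d),$$
where $\Lambda^t$ denotes the $t$th exterior power. These are invertible elements of an algebra of dimension $\sum_t\binom dt^2=\binom{2d}d$.

Let $\phi$ be the alternating sum of the traces of the blocks. The identity $\det(I-L)=\sum_t(-1)^t\operatorname{tr}\Lambda^tL$ gives
$$\phi(g_\sigma)=\det(I-L_{\sigma_1}^{\mathsf T}\cdots L_{\sigma_M}^{\mathsf T})=\det(I-L_{\sigma_M}\cdots L_{\sigma_1}).$$
By (4), the good numberings are those that satisfy $\mathrm C(K)$. Since $r\le\binom{2d}d\le4^d$, we have $b(r)\le\beta(d)$, and Theorem 14 gives (i) and (ii). The last assertion follows from Remark 2 and Proposition 10. ∎

The next theorem shows that $\beta(d)$ must grow exponentially and that flatness cannot be omitted.

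**Theorem 16.** *In each of the following cases there are $2m+2$ nonexpansive mappings with common fixed-point set $\{0\}$ and two further properties. The proportion of numberings satisfying Condition C is positive but at most $2\cdot4^{-m}$, and some numbering has distance at least $m-1$ from all of them.*

*(i) The mappings are linear isometries of $\mathbb R^d$, where $d=2n\ge2$ and $m=2^{n-1}$.*

*(ii) The mappings are rotations of $\mathbb R^2$ and projections onto a quadrant, and $m\ge1$ is arbitrary.*

*Proof.* In both cases we take $m$ copies of a linear isometry $U$ with $\operatorname{Fix}(U)=\{0\}$, $m$ copies of $U^{-1}$, and two further mappings, called markers. For a numbering, let $j$ be the number of copies of $U$ between the markers minus the number of copies of $U^{-1}$ between them. We shall arrange that
$$\text{Condition C holds}\iff|j|=m.\tag{6}$$

Assume (6) for the moment. The value of $|j|$ is invariant under cyclic shifts, so we may count with a specified marker in the first place. The required proportion is then
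$$\frac{2(m!)^2}{(2m+1)!}=\frac{2}{(2m+1)\binom{2m}{m}}\le2\cdot4^{-m}.$$

If $|j|=m$, the copies of $U$ and $U^{-1}$ form at most three runs of equal letters. Start from a numbering in which they alternate. A subsequence of $t$ of these copies with at most three runs skips at least $t-3$ copies. Hence $2t-3\le2m$, so $t\le m+1$, and at least $m-1$ mappings must be moved. It remains to arrange (6).

(i) Identify $\mathbb R^d$ with $\mathbb C^n$. Let $\Theta$ be complex conjugation, and put
$$U=\operatorname{diag}\bigl(e^{\pi\mathrm i/2^t}\bigr)_{t=1}^n,\qquad\Delta=\operatorname{diag}(-1,\dots,-1,1).$$
The markers are $\Theta$ and $\Delta\Theta$. Since $\Theta U=U^{-1}\Theta$, the full composition equals $\Delta U^{-2j}$. Its diagonal entries are $-e^{-2\pi\mathrm ij/2^t}$ for $t<n$, and $e^{-2\pi\mathrm ij/2^n}$ for $t=n$.

If $j=0$, the last entry is $1$. If $0<|j|<m$, then $j\equiv2^{t-1}\pmod{2^t}$ for some $t<n$, and the $t$th entry is $1$. If $|j|=m$, the composition is $-I$. This proves (6).

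(ii) Let $U$ be the rotation through $\theta=\pi/(2m-1)$, and let both markers be the projection onto the closed first quadrant $Q$. Along a cycle the norm is constant, so both projections fix their arguments. The total rotation is zero. Hence a nonzero cycle exists exactly when some nonzero $z\in Q$ has $U^jz\in Q$. As $|j|\theta\le\pi$, this means $|j|\theta\le\pi/2$, that is, $|j|\le m-1$. ∎

For even $d$, the worst number of moves in Theorem 15 thus lies between $2^{d/2-1}-1$ and $4d\binom{2d}d$. We have not determined the exact exponential rate.

## 4. Consequences

When $\Xi$ is affine, Theorem 15 applies directly to the convergent numberings. This is the case, for instance, for the split feasibility problem $x\in\mathcal C$, $Ax\in\mathcal D$ with closed affine subspaces $\mathcal C$ and $\mathcal D$.

**Corollary 17.** *Suppose that $\Xi$ is an affine subspace, that every $T_i$ is flat at a point $p\in\Gamma$, and that $\Gamma$ has finite codimension $d$ in $\Xi$. Then either no numbering is convergent, or at least $4^{-\beta(d)}M!$ are. In the second case, every numbering is within distance $\beta(d)$ of a convergent one.*

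*Proof.* Combine Proposition 10 with Theorem 15 for $K=\Xi$. ∎

A suitable numbering can therefore be found by random trials whose expected number does not depend on $M$. There is also a deterministic method.

**Corollary 18.** *Fix $d$. Given the matrices $L_i$ of Lemma 11, one can find a numbering satisfying $\mathrm C(K)$, or decide that none exists, with $O(M)$ arithmetic operations. The implied constant depends only on $d$.*

*Proof.* Use $g_i$ and $\phi$ from the proof of Theorem 15, and put $N=\binom{2d}d$. Choose disjoint index sets $B_1,\dots,B_{N^2}$ successively, so that each indexes a basis for the span of the tensors $g_i\otimes g_i^{-1}$ whose indices have not yet been chosen. Once $E$ is exhausted, the remaining sets are empty. Put $X_j=B_1\cup\dots\cup B_{jN}$ for $0\le j\le N$. Then $|X_N|\le N^4$.

Suppose that $j<N$ and $\dim V(X_j)<r$. By Lemma 12(i), there are $Y\subset E\setminus X_j$ with $|Y|\le N$, an ordering $w$ of $X_j\cup Y$, and an ordering $w'$ of $Y$ such that
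$$g_wg_{w'}^{-1}\notin V(X_j).\tag{7}$$
For each $y\in Y$, the left side is linear in $g_y\otimes g_y^{-1}$. If $y\notin X_{j+1}$, one of the $N$ sets $B_{jN+1},\dots,B_{(j+1)N}$ is disjoint from $Y$, and the span of its tensors contains $g_y\otimes g_y^{-1}$. So $y$ can be replaced by a member of that set while (7) is preserved. Repeating this, we obtain $Y\subset X_{j+1}$, and hence $\dim V(X_{j+1})>\dim V(X_j)$.

It follows that $\dim V(X_N)=r$. Fix an ordering $w$ of $E\setminus X_N$ and compute $g_w$ once. By (5), it suffices to test $\phi(g_\rho g_w)$ for the boundedly many orderings $\rho$ of $X_N$. ∎

Theorem 14 also applies outside fixed-point theory.

**Corollary 19.** *(i) Suppose that the permuted products of $M$ elements of a group take exactly $r$ values. Then each value is taken by at least $4^{-b(r)}M!$ numberings, and by some numbering within distance $b(r)$ of any given one.*

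*(ii) Let $P$ be a polynomial of degree at most $e$ in the entries of an $n\times n$ matrix, and put $N=\binom{n^2+e}{e}$. If $P$ is nonzero at one permuted product of $M$ invertible matrices, then it is nonzero for at least $4^{-b(N)}M!$ numberings, and for some numbering within distance $b(N)$ of any given one.*

*Proof.* For (i), work in the real group algebra and let $\phi$ be the coefficient of the chosen value. For (ii), replace each matrix $g$ by $\bigoplus_{t=0}^eg^{\otimes t}$. The nonzero entries of this matrix are the monomials of degree at most $e$ in the entries of $g$. Hence $P$ becomes a linear functional, and $r\le N$. ∎

**Remark 20.** The bound $4^{-b(r)}=r^{-O(r)}$ is optimal up to the constant in the exponent. For $r\ge2$, give $\mathbb Z_r^r\times\mathbb Z_r$ the group law
$$(x,c)(x',c')=\Bigl(x+x',\ c+c'+\sum_{i<r}x_{i+1}x_i'\Bigr),$$
and take $g_i=(e_i,0)$ for $1\le i\le r$. The last coordinate of $g_\sigma$ counts the indices $i$ for which $i+1$ precedes $i$. There are $r$ values, and the value $0$ occurs for just one of the $r!$ numberings. That numbering has distance $r-1$ from its reverse, so the distance bound is optimal up to a logarithmic factor.

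Invertibility is essential in Theorem 14. A product of $m$ copies of each of the matrix units $e_{12}$ and $e_{21}$ is nonzero only when the two kinds alternate.

## 5. Numerical Example

Let $\mathcal H_1=\mathcal H_2=\mathbb C$, regarded as the real plane. Take $A=I$ and $G_1=0$, and let $G_2$ be the normal cone operator of the closed unit disc. Then $\Xi$ is this disc. Let $\lambda=1$, $\mu=1/2$, and
$$T_1z=T_2z=\bar z,\qquad T_3z=\mathrm iz,\qquad T_4z=-\mathrm iz.$$
This is the case $n=1$ of Theorem 16(i). We have $\Gamma=\{0\}$, and eight of the twenty-four numberings satisfy Condition C. The numbering $(1,2,3,4)$ does not, but moving one mapping gives $(1,3,2,4)$, which does.

Choose $f\equiv1$, $u_0=1$, and $\alpha_k=1/(k+2)$. The iterates remain in the disc, so $v_k=u_k$. The sequence $z_k=(k+1)u_k$ satisfies $z_{k+1}=1+T_{\sigma_{k+1}}z_k$. Composing four steps gives
$$z_{4a+4}=\begin{cases}z_{4a}+3-\mathrm i,&\sigma=(1,2,3,4),\\-z_{4a}-2\mathrm i,&\sigma=(1,3,2,4).\end{cases}$$

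**Table 1:** Exact values of $u_k$ for the two numberings.

| $k$ | $\sigma=(1,2,3,4)$ | $\sigma=(1,3,2,4)$ |
|---|---|---|
| 0 | $1$ | $1$ |
| 4 | $(4-\mathrm i)/5$ | $-(1+2\mathrm i)/5$ |
| 8 | $(7-2\mathrm i)/9$ | $1/9$ |
| 12 | $(10-3\mathrm i)/13$ | $-(1+2\mathrm i)/13$ |
| 40 | $(31-10\mathrm i)/41$ | $1/41$ |
| 400 | $(301-100\mathrm i)/401$ | $1/401$ |

For the first numbering, $u_{4a}\to(3-\mathrm i)/4$, which is not a solution. For the second, $\{z_k\}$ is bounded, so $u_k\to0$ at the rate $O(1/k)$.
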